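\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{assumption*}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BPS}{\textsf{BPS}}

\title[A short proof of exponential ergodicity of BPS]{A Short Proof of Exponential Ergodicity of the Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

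\begin{document}

\begin{abstract}
The Bouncy Particle Sampler is a piecewise deterministic process used in Markov chain Monte Carlo. Deligiannidis, Bouchard-C\^ot\'e and Doucet gave conditions under which it is $V$-uniformly ergodic, for an explicit weight $V$, when the tails of the target lie between exponential and Gaussian. We give a short proof of their theorem, and of its companion for thin tails, from Harris' theorem for Markov chains. Multiplying $V$ by an explicit factor between $1$ and $5/4$ reduces the drift condition to the inequality $\sqrt{1+s}\le 1+s/2$ and a completed square. One computation then covers all three tail regimes, and for exponential tails it removes the restriction on the refreshment rate. For such tails the original statement asks only for a bounded Hessian, whereas its proof is known to use a vanishing one. We settle this discrepancy: a bounded Hessian gives exponential ergodicity with a smaller weight, and a counterexample shows that it does not give it with the weight $V$.
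\end{abstract}

\maketitle

\section{Introduction}
Consider a probability measure $\bar\pi$ on $\R^d$, $d\ge2$, with density proportional to $\re^{-U}$. The Bouncy Particle Sampler (\BPS) of \cite{PW}, developed in \cite{BVD,M}, explores $\bar\pi$ with a particle that travels in straight lines, is reflected at random times by the level sets of $U$, and has its velocity resampled at a rate $\lambda$.

Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite{DBD} proved that \BPS{} converges exponentially fast in a total variation norm weighted by an explicit function $V$. They check a drift condition for $V$ in nine cases: three tail regimes, and in each of them three signs of the slope of $U$ along the velocity. This involves angular integrals and several optimisations. Durmus, Guillin and Monmarch\'e \cite{DGM} treat more general targets and velocity laws, with weights such as $\re^{\kappa U}$ for a suitable $\kappa$. Their Lyapunov function contains a function of the slope defined in five pieces, with several parameters to be tuned. For exponential tails both proofs need $\lambda$ to be small. Hypocoercivity gives quantitative rates in $L^2$ \cite{ADNR,LW} and in entropy \cite{LL}, but these concern initial laws with a density and do not give the $V$-norm bound from every point.

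We keep the drift and minorisation strategy of \cite{DBD} and change the Lyapunov function. The conclusion depends on $V$ only up to a bounded factor. We choose that factor so that the transport, bounce and loss terms of the generator are together bounded by a quantity independent of the velocity. The remaining term is an average over velocities, and pairing $v$ with $-v$ turns the difference into a square. No cases remain, and no integral has to be estimated. The other ingredients are read off from the expansion of the semigroup in the number of events. This replaces the theory of embedded chains and extended generators used in \cite{DBD}. The whole proof occupies Sections~\ref{sec:aux} and~\ref{sec:lyap}.

One point in the statement needs care. For exponential tails, \cite[Theorem~3.1(B)]{DBD} assumes a bounded Hessian, but its proof uses a Hessian tending to zero, as observed in a footnote to \cite[Section~2.2]{DGM}. Our short proof covers the theorem so corrected. We also show that the uncorrected statement is false for the weight $V$ and true for a smaller weight. To our knowledge both facts are new. Neither is needed for the short proof. We do not revisit the applications in \cite{DBD} to changes of variable and central limit theorems.

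Several ideas are borrowed. Our Lyapunov function coincides with that of \cite{DBD} when the particle moves downhill. Exponential weights multiplied by a function of the slope also appear in \cite{DGM} and, for related processes, in \cite{EY,F}. Minorisation by two refreshments is used in \cite{DBD}, following \cite{M}. The symmetry behind our proof of invariance is the familiar skew detailed balance; see \cite{AL,VBDD}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:aux} reduces ergodicity to a drift inequality, and Section~\ref{sec:proof} completes the proofs.

\section{Background and notation}\label{sec:prelim}
We write $B(x,r)$ for an open Euclidean ball, $\|\nabla^2U\|$ for the operator norm of the Hessian, and $s_+=\max\{s,0\}$. Let $\psi$ be the uniform probability measure on $\Sp$, let $\ZZ=\R^d\times\Sp$, with points $z=(x,v)$, and let $\pi=\bar\pi\otimes\psi$.

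\subsection{Exponential ergodicity of continuous-time processes}
For a Borel function $W$ on $\ZZ$ with $\inf W>0$, put $\|\mu\|_W=\sup_{|f|\le W}|\mu(f)|$. A Markov semigroup $(P^t)$ preserving $\pi$ is \emph{$W$-uniformly ergodic} if, for some $D<\infty$ and $\rho<1$,
\begin{equation}\label{eq:erg}
\|P^t(z,\cdot)-\pi\|_W\le D\rho^tW(z),\qquad z\in\ZZ,\ t\ge0 .
\end{equation}
Two weights whose ratio is bounded above and below define the same property.

\subsection{The Bouncy Particle Sampler}
Let $\lambda(x)>0$ be the refreshment rate. Define the slope and the total event rate by
\[
p(x,v)=\langle\nabla U(x),v\rangle,\qquad \bar\lambda(x,v)=\lambda(x)+p(x,v)_+ .
\]
Let $R_x$ be the reflection in the hyperplane orthogonal to $\nabla U(x)$, or the identity if $\nabla U(x)=0$. Thus $p(x,R_xv)=-p(x,v)$.

The position $X_t$ of the process $Z_t$ moves with the current velocity $v$. At rate $p_+$ the velocity \emph{bounces} to $R_xv$, and at rate $\lambda$ it is \emph{refreshed} from $\psi$. Flights and events are described by the nonnegative kernels
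\begin{align*}
S_tf(x,v)&=\exp\Big\{-\int_0^t\bar\lambda(x+uv,v)\rd u\Big\}f(x+tv,v),\\
Jf(x,v)&=p(x,v)_+f(x,R_xv)+\lambda(x)\int f(x,w)\,\psi(\mathrm{d}w).
\end{align*}
Up to time $t$ the particle stays within distance $t$ of its starting point. The rates are bounded there, so there are finitely many events. Summing over their number gives
\begin{equation}\label{eq:series}
P^t=\sum_{n\ge0}\ \int_{\substack{t_0+\dots+t_n=t\\ t_i\ge0}}S_{t_0}JS_{t_1}\cdots JS_{t_n}\rd t_1\cdots\mathrm{d}t_n ,
\end{equation}
which converges absolutely on locally bounded Borel functions. For locally Lipschitz $f$ set
\[
\LL f=\partial f-\bar\lambda f+Jf,
\]
where $\partial f(x,v)$ is the upper right derivative of $t\mapsto f(x+tv,v)$ at $0$. The fundamental theorem of calculus gives $S_tf=f+\int_0^tS_u(\partial f-\bar\lambda f)\rd u$. Inserting this in the last factor of each term of \eqref{eq:series} yields Dynkin's formula
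\begin{equation}\label{eq:dynkin}
P^tf=f+\int_0^tP^u\LL f\rd u .
\end{equation}

\section{Main results}\label{sec:main}
The weight of \cite{DBD} is
\[
V(x,v)=\frac{\re^{U(x)/2}}{\bar\lambda(x,-v)^{1/2}} .
\]
The following assumptions are in force throughout. They are weaker than (A0)--(A3) of \cite{DBD}.

\begin{assumption*}
The potential $U:\R^d\to[0,\infty)$ is $C^2$ and $\re^{-U}$ is integrable. The rate $\lambda$ is locally Lipschitz with $\inf\lambda>0$, and $\inf V>0$.
\end{assumption*}

\subsection{Regular tails}
Put
\[
a=\varliminf_{|x|\to\infty}|\nabla U(x)|,\qquad m=\varlimsup_{|x|\to\infty}\|\nabla^2U(x)\|,\qquad
G(u)=\int\Big(1-\frac1{\sqrt{1+u|v_1|}}\Big)^2\psi(\mathrm{d}v).
\]
All we need to know about $G$ is that it increases continuously and strictly from $G(0)=0$ to $G(\infty)=1$.

\begin{theorem}\label{thm:main}
If $\lambda$ is constant and $m<\lambda^2G(a/\lambda)$, then \BPS{} is $V$-uniformly ergodic. In particular this holds in each of the following cases:
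\begin{enumerate}[label=\textup{(\Alph*)}]
\item $a=\infty$ and $\lambda>\sqrt m$;
\item $a>0$, $m=0$, and $\lambda>0$ is arbitrary.
\end{enumerate}
\end{theorem}

Case (A) contains \cite[Theorem~3.1(A)]{DBD}, which requires $\lambda>(2m+1)^2$. Case (B) contains the corrected \cite[Theorem~3.1(B)]{DBD}, which requires $\lambda\le a/(2c_d)$ for a dimensional constant $c_d$.

\subsection{Thin-tailed targets}
The same computation gives \cite[Theorem~3.2]{DBD}, in which $|\nabla U(x)|/|x|\to\infty$ is assumed in addition.

\begin{theorem}\label{thm:thin}
Let $\lambda(x)=\lambda_0+|\nabla U(x)|/\max\{1,|x|^\epsilon\}$ with $\lambda_0,\epsilon>0$. If $a=\infty$ and $|x|^\epsilon\|\nabla^2U(x)\|/|\nabla U(x)|\to0$ as $|x|\to\infty$, then \BPS{} is $V$-uniformly ergodic.
\end{theorem}

\subsection{Exponential tails with a bounded Hessian}
As stated, \cite[Theorem~3.1(B)]{DBD} has $m<\infty$ in place of $m=0$. Exponential ergodicity survives in this generality, but the weight does not.

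\begin{theorem}\label{thm:bounded}
Let $\lambda$ be constant.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If $a>0$ and $m<\infty$, then for every $\lambda>0$, \BPS{} is $\widetilde V$-uniformly ergodic for some function $\widetilde V\ge1$ with $\widetilde V/V$ bounded.
\item There is a smooth $U:\R^3\to[0,\infty)$ of linear growth, with bounded gradient, bounded Hessian and $a>0$, such that \BPS{} is not $V$-uniformly ergodic for any $\lambda\le10^{-6}$.
\end{enumerate}
\end{theorem}

For small $\lambda$, the potential in part (B) meets every stated hypothesis of \cite[Theorem~3.1(B)]{DBD}.

\section{Auxiliary results}\label{sec:aux}
The only ergodic theorem we use is Harris' theorem, in the form given an elementary proof by Hairer and Mattingly.

\begin{thmx}[{\cite[Theorems~1.2 and~3.2]{HM}}]\label{thm:harris}
Let $P$ be a Markov kernel and $W\ge0$ a finite measurable function with $PW\le\gamma W+K$, where $\gamma\in(0,1)$ and $K\ge0$. Suppose that, for some $K'>2K/(1-\gamma)$, the measures $P(z,\cdot)$ with $W(z)\le K'$ dominate a common nonzero measure. Then $P$ has a unique invariant probability measure $\mu$. It satisfies $\mu(W)<\infty$ and $\|P^n(z,\cdot)-\mu\|_{1+W}\le D\rho^n(1+W(z))$ for some $D<\infty$ and $\rho<1$.
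\end{thmx}

\begin{lemma}[Invariance]\label{lem:inv}
For $f,g\ge0$ let $[f,g]=\int f(x,v)g(x,-v)\rd\pi$. Then $[P^tf,g]=[f,P^tg]$. In particular, taking $g=1$, $\pi$ is invariant.
\end{lemma}

\begin{proof}
Since $\bar\lambda(x,v)-\bar\lambda(x,-v)$ is the derivative of $U$ in the direction $v$, the quantity $U(x)+\int_0^t\bar\lambda(x+uv,v)\rd u$ is unchanged by the substitution $(x,v)\mapsto(x+tv,-v)$. This substitution therefore gives $[S_tf,g]=[f,S_tg]$. Also $[Jf,g]=[f,Jg]$: this is clear for the refreshment part, and for the bounce part we substitute $v\mapsto-R_xv$, which preserves $\psi$ and $p$. Moving a term of \eqref{eq:series} across the bracket thus only reverses the order of $t_0,\dots,t_n$, which leaves the integral unchanged.
\end{proof}

\begin{lemma}[Minorisation]\label{lem:minor}
Let $z=(x,v)$ and $T>0$, and suppose that $\bar\lambda\le\Lambda$ on $B(x,T)\times\Sp$. Then $P^T(z,\cdot)\ge\varepsilon\,\mathrm{Leb}\otimes\psi$ on $B(x,T/2)\times\Sp$, where $\varepsilon>0$ depends only on $T$, $d$, $\Lambda$ and $\inf\lambda$.
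\end{lemma}

\begin{proof}
In \eqref{eq:series} keep only the paths with exactly two events, both refreshments, the first at a time $t\le T/4$. The duration and direction of the middle flight are the polar coordinates of its displacement $\xi$. Hence, for $f\ge0$,
\[
P^Tf(z)\ge\frac{(\inf\lambda)^2\re^{-\Lambda T}}{|\Sp|\,T^{d-1}}\int_0^{T/4}\!\mathrm{d}t\int\psi(\mathrm{d}w)\int_{|\xi|\le T-t}f(\Phi(\xi),w)\rd\xi ,
\]
where $\Phi(\xi)=x+tv+\xi+(T-t-|\xi|)w$. Given $y\in B(x,T/2)$, let $\xi_u=y-x-tv-(T-t-u)w$. The continuous function $|\xi_u|-u$ is nonnegative at $u=0$ and nonpositive at $u=T-t$, and at a zero of it $\Phi(\xi_u)=y$. So the image of $\{|\xi|\le T-t\}$ covers $B(x,T/2)$. As $\Phi$ is $2$-Lipschitz, it multiplies volumes by at most $2^d$. The inner integral is therefore at least $2^{-d}\int_{B(x,T/2)}f(y,w)\rd y$.
\end{proof}

\begin{lemma}[Drift criteria]\label{lem:crit}
Let $W:\ZZ\to\R$ be Borel with $\inf W>0$, and let $c>0$. Each of the following implies that \BPS{} is $W$-uniformly ergodic:
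\begin{enumerate}[label=\textup{(\roman*)}]
\item $W$ has bounded sublevel sets, and for some $b\ge0$ we have $P^tW\le\re^{-ct}W+b$ for $0\le t\le1$;
\item $W$ is locally Lipschitz, and for some $R$ we have $\LL W\le-cW$ when $|x|>R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By iteration, $P^tW\le\re^{-ct}W+K$ for some $K$ and all $t\ge0$. Fix $K'>2K/(1-\re^{-c})$ and $r\ge1$ with $\{W\le K'\}\subset B(0,r)\times\Sp$. For $T=4r$ and $|x|<r$ we have $B(x,T/2)\supset B(0,r)$. By Lemma~\ref{lem:minor}, Theorem~\ref{thm:harris} applies to $P^T$ with $\gamma=\re^{-c}$, and $\mu=\pi$ by Lemma~\ref{lem:inv}. This proves \eqref{eq:erg} at multiples of $T$. The other times follow because $|f|\le W$ implies $|P^tf|\le W+K$.

(ii) For some $b\ge0$ we have $\LL W\le-cW+b\one_{\{|x|\le R\}}$. By \eqref{eq:dynkin} and Gr\"onwall's lemma,
\[
P^tW(z)\le\re^{-ct}W(z)+b\int_0^t\mathbb{P}^z(|X_u|\le R)\rd u .
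\]
The integral vanishes for $t=|x|-R>0$, so $W(z)\ge\re^{c(|x|-R)}\inf W$. Thus (i) holds.
\end{proof}

\section{Proofs of main results}\label{sec:proof}

\subsection{The Lyapunov function}\label{sec:lyap}
Let
\[
W=\frac{\re^{U/2}}{\sqrt\lambda}\,\phi\Big(\frac p\lambda\Big),\qquad
\phi(s)=\frac1{\sqrt{1+|s|}}+\frac{s_+}{1+|s|}.
\]
Write $r=(1+|s|)^{-1/2}\in(0,1]$. Then $\phi(s)=r$ for $s\le0$, and $\phi(s)=1+r-r^2\in[1,5/4]$ for $s\ge0$. Hence
\[
V\le W\le\tfrac54V .
\]
On the two half-lines $\phi'$ equals $r^3/2$ and $(2r-1)r^3/2$, so $\phi$ is $C^1$ with $|\phi'|\le r^3/2$. The two properties that drive the proof are
\begin{align}
(1+\tfrac12|s|)\,\phi(s)&\ge\sqrt{1+|s|}\,\phi(s)=1+s_+\phi(-s),\label{eq:one}\\
\phi(s)+\phi(-s)&=2-(1-r)^2.\label{eq:two}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=p(x,v)/\lambda$. Since $s/2-s_+=-|s|/2$, the definition of $\LL$ gives
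\[
\frac{\LL W}{\sqrt\lambda\,\re^{U/2}}
=\Big[s_+\phi(-s)-(1+\tfrac12|s|)\phi(s)\Big]
+\int\phi\Big(\frac{p(x,w)}\lambda\Big)\psi(\mathrm{d}w)
+\phi'(s)\frac{\langle v,\nabla^2U\,v\rangle}{\lambda^2}.
\]
The bracket is at most $-1$ by \eqref{eq:one}. Pairing $w$ with $-w$ and using \eqref{eq:two}, the integral equals $1-\frac12G(|\nabla U|/\lambda)$. Therefore
\begin{equation}\label{eq:drift}
\LL W\le\frac{\sqrt\lambda\,\re^{U/2}}2\left\{\frac{\|\nabla^2U\|}{\lambda^2}-G\Big(\frac{|\nabla U|}\lambda\Big)\right\}.
\end{equation}
By hypothesis, the expression in braces is below a negative constant for large $|x|$. Since $\sqrt\lambda\,\re^{U/2}\ge\frac45\lambda W$, Lemma~\ref{lem:crit}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $|\nabla\lambda|$ denote the pointwise Lipschitz constant of $\lambda$. The variation of $\lambda$ adds to $\partial W$ at most $\re^{U/2}\lambda^{-3/2}|\phi(s)/2+s\phi'(s)|\,|\nabla\lambda|$, and $|\phi/2+s\phi'|\le9/8$. So \eqref{eq:drift} holds with $\|\nabla^2U\|+3|\nabla\lambda|$ in place of $\|\nabla^2U\|$. As $|x|\to\infty$,
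\[
\frac{\lambda}{|\nabla U|}\to0,\qquad \frac{\|\nabla^2U\|}\lambda\to0,\qquad
\frac{|\nabla\lambda|}\lambda\le\frac{\|\nabla^2U\|}\lambda+\frac\epsilon{|x|}\to0 .
\]
Since $\lambda\ge\lambda_0$, the expression in braces tends to $-1$, and Lemma~\ref{lem:crit}(ii) applies again.
\end{proof}

\begin{remark}
The weight $V$ itself corresponds to taking $\phi=1$ on $[0,\infty)$. The inequality between the two ends of \eqref{eq:one} then fails for $0<s<3$, and the deficit has to be recovered from a numerical bound on the refreshment integral. Raising $\phi$ by $r-r^2$ removes the deficit, and \eqref{eq:two} shows that the average of $\phi$ stays below $1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:bounded}(A)}
We bound an exponential moment of the hitting time of a ball, first in $L^2(\pi)$ and then pointwise. The passages from a drift to a Poincar\'e-type inequality, and from there to hitting times, adapt arguments of \cite{BBCG} and \cite{CGZ}. The last step uses Nummelin's splitting \cite{N}. Write $P=P^1$, $M=\sup\|\nabla^2U\|$, $h_\kappa=\re^{\kappa U}$, and $\|\cdot\|_2$ for the norm of $L^2(\pi)$.

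\smallskip
\noindent\emph{Step 1: large gradients.}
Let $p_t=p(Z_t)$. Along a flight $|\dot p_t|\le M$, and a bounce replaces a positive $p_t$ by $-p_t$. The refreshments cut $[0,1]$ into $N+1$ intervals, with $N$ Poisson of mean $\lambda$. On each interval, the integral of $(p_t)_+$ up to the first bounce is at most the standard exponential variable $E_i$ that triggers this bounce, and afterwards $p_t\le M$. The $E_i$ are independent of each other and of the refreshments. Hence
\[
U(X_1)-U(x)=\int_0^1p_t\rd t\le2Y-\int_0^1|p_t|\rd t,\qquad Y=M+E_0+\dots+E_N .
\]
The number $\beta_\kappa=\E\,\re^{2\kappa Y}$ is finite for $\kappa\le1/4$ and tends to $1$ as $\kappa\to0$.

On $\{N\ge1\}$, throughout the second interval $|p_t|\ge(|\nabla U(x)|-M)\xi-M$, where $\xi$ has the law of $|v_1|$ under $\psi$. So on this event $\int_0^1|p_t|\rd t\to\infty$ in probability as $|\nabla U(x)|\to\infty$, uniformly in $z$. On the other hand, $\E[\re^{2\kappa_0Y};N=0]<1$ for some $\kappa_0\in(0,1/4]$. The law of $Y$ does not depend on $z$, so there are $L<\infty$ and $\gamma<1$ such that, with $A=\{z:|\nabla U(x)|\le L\}$ and $\kappa=\kappa_0$,
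\begin{equation}\label{eq:large}
Ph_\kappa\le\gamma^\kappa h_\kappa\ \text{ off }A,\qquad Ph_\kappa\le\beta_\kappa h_\kappa\ \text{ everywhere}.
\end{equation}
Both bounds hold for every $\kappa\in(0,\kappa_0]$, the first by Jensen's inequality.

\smallskip
\noindent\emph{Step 2: a Poincar\'e-type inequality.}
Let $\EE(f)=\pi(f(f-Pf))=\frac12\E^\pi(f(Z_1)-f(Z_0))^2$. We claim that, for some $R,c>0$,
\begin{equation}\label{eq:poinc}
\EE(f)\ge2c\|f\|_2^2\quad\text{for all bounded $f$ vanishing on }\{|x|\le R\}.
\end{equation}
With $h=h_{\kappa_0}$, integrate $2f(z)f(z')\le f(z)^2h(z')/h(z)+f(z')^2h(z)/h(z')$ against $\pi(\mathrm{d}z)P(z,\mathrm{d}z')$. By Lemma~\ref{lem:inv} the last term contributes $[f^2/h,Ph]$, so \eqref{eq:large} gives
\begin{equation}\label{eq:schur}
(1-\gamma^{\kappa_0})\|f\|_2^2\le\EE(f)+\beta_{\kappa_0}\|f\one_A\|_2^2 .
\end{equation}

Choose $\alpha,R_0>0$ with $|\nabla U|\ge\alpha$ for $|x|\ge R_0$. Let $n\ge1$ be an integer and $R=R_0+n$. If $|x|>R$, steepest descent at unit speed for time $n-1$ leads from $x$ to a point $x'$ with $U(x')\le U(x)-\alpha(n-1)$. By Taylor's formula, $U\le U(x')+M$ on half of $B(x',1)$. So
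\[
D_x=\{y\in B(x,n):U(y)\le U(x)-\alpha(n-1)+M\}
\]
has at least half the volume of a unit ball. Average $f(z)^2\le2(f(z)-f(z'))^2+2f(z')^2$ over $z'\in D_x\times\Sp$, and integrate against $\pi$ over $z\in A$ with $|x|>R$. For the first term use Lemma~\ref{lem:minor} with $T=2n$ and $\Lambda=\lambda+L+2nM$. For the second use the definition of $D_x$ and Fubini's theorem. The result is
\[
\|f\one_A\|_2^2\le C_n\,\E^\pi(f(Z_{2n})-f(Z_0))^2+4n^d\re^{M-\alpha(n-1)}\|f\|_2^2 .
\]
The expectation is at most $8n^2\EE(f)$ by the triangle inequality. For large $n$ the last term can be absorbed in \eqref{eq:schur}, which proves \eqref{eq:poinc}.

\smallskip
\noindent\emph{Step 3: hitting times.}
Let $\tau=\inf\{t\ge0:|X_t|\le R\}$ and $g_\delta(z)=\E^z\re^{\delta\min\{\tau,k\}}$. No constant below depends on $k$. The Markov property gives $g_\delta\le\re^\delta Pg_\delta$. Thus $f=g_c-1\ge0$ satisfies $f-Pf\le c(f+1)$, and \eqref{eq:poinc} yields $2\|f\|_2^2\le\|f\|_2^2+\|f\|_2$. So $\|g_c\|_2\le2$.

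Let $\nu_x$ be the uniform law on $B(x,1/2)\times\Sp$. For $z\in A$ we have $|U-U(x)|\le L+M$ on its support, so $\nu_x(g_c)\le C\re^{U(x)/2}$ by Cauchy--Schwarz. Also $P(z,\cdot)\ge\varepsilon\nu_x$ for a fixed $\varepsilon>0$, by Lemma~\ref{lem:minor}. Fix $\kappa\in(0,\kappa_0]$ with $\beta_\kappa-\varepsilon\re^{-\kappa(L+M)}<1$. By \eqref{eq:large}, the nonnegative kernel $Q(z,\cdot)=P(z,\cdot)-\varepsilon\one_A(z)\nu_x$ satisfies $Qh_\kappa\le\theta h_\kappa$ for some $\theta<1$.

Take $0<\delta\le2\kappa c$ with $\re^\delta\theta<1$. Jensen's inequality gives $\nu_x(g_\delta)\le\nu_x(g_c)^{2\kappa}\le C'h_\kappa(x)$ on $A$. The finite number $H=\sup g_\delta/h_\kappa$ therefore satisfies $H\le\re^\delta(\theta H+C')$, which bounds it independently of $k$. Letting $k\to\infty$,
\[
\widetilde V(z):=\E^z\re^{\delta\tau}\le C''\re^{\kappa U(x)} .
\]
Now $\widetilde V\ge\re^{\delta(|x|-R)_+}$. For $t\le1$, splitting on whether $\tau>t$ gives $P^t\widetilde V\le\re^{-\delta t}\widetilde V+\sup_{|x|\le R+1}\widetilde V$. So Lemma~\ref{lem:crit}(i) applies. Finally, $U\ge0$ and Taylor's formula give $|\nabla U|^2\le2MU$, so $\re^{\kappa U}/V$ is bounded.\qed

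\subsection{Proof of Theorem~\ref{thm:bounded}(B)}
We build a planar staircase of elliptic mirrors. Each step raises $U$ by $1$ and is climbed with probability greater than $\re^{-1/2}$. The third dimension serves to remove critical points. Let $\eta=10^{-3}$ and $\ell=10^5$.

\smallskip
\noindent\emph{Step 1: one mirror.}
In $\R^2$ put $F=(0,\ell)$ and $\varrho(x)=|x|+|x-F|-\ell$. Choose smooth nondecreasing $f$ and $\chi$, with $f=0$ near $0$, $f(t)=t$ for $t\ge\eta$, $\chi=0$ on $(-\infty,\eta]$ and $\chi=1$ on $[2\eta,\infty)$. The function
\[
u(x)=(1-\chi(x_2))f(\varrho(x))+\chi(x_2)
\]
is smooth, equals $0$ near the origin, and equals $1$ near $F$. Let
\[
I=\{v\in\mathbb{S}^1:v_1>0,\ |v_2|\le6/\ell\},\qquad
\mathcal M=\{tv:t>0,\ v\in I,\ 9\eta\le\varrho(tv)\le4\}.
\]
Since $\varrho(tv)\ge t(1-v_2)$, a point $b=tv\in\mathcal M$ has $t\le5$ and $|b_2|<\eta$. Hence $v'=(F-b)/|F-b|$ satisfies $(v_2',v_1')\in I$. Near $b$ we have $u=\varrho$, so $\nabla u(b)=v-v'$, and a bounce at $b$ turns $v$ into $v'$.

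Start a particle at $0$ with velocity $v\in I$, in the potential $u$ and without refreshment. Along its ray $\varrho$ increases, so the level $q=\varrho(b)$ of the first bounce has density $\re^{-q}$ on $[9\eta,4]$. From $b$ to $F$, $\varrho$ decreases and $x_2$ increases, so $\mathrm{d}u\le(1-f(\varrho))_+\rd\chi$. On this segment $\chi$ varies only within distance $4\eta$ of $b$, where $f(\varrho)=\varrho\ge q-8\eta$. The integrated bounce rate from $b$ to $F$ is thus at most $(1-q)_++8\eta$. So the particle follows a path $0\to b\to F$ with $b\in\mathcal M$, of length at most $\ell+4$, with probability at least
\begin{equation}\label{eq:step}
\re^{-8\eta}\int_{9\eta}^4\re^{-q-(1-q)_+}\rd q=\re^{-8\eta}\big((2-9\eta)\re^{-1}-\re^{-4}\big)>0.7 .
\end{equation}

\smallskip
\noindent\emph{Step 2: the staircase.}
Let $\Gamma(x_1,x_2)=(x_2,x_1+\ell)$ and $\sigma(x)=(x_1+x_2)/\ell$. Then $\Gamma$ is an isometry, $\Gamma(0)=F$, and $\sigma\circ\Gamma=\sigma+1$. The union $K$ of the paths in Step 1 is compact. Apart from $0$ and $F$ it lies in the strip $\{0<\sigma<1\}$, because $\sigma$ increases strictly along each path.

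Take a smooth $k:\R\to\R$ that vanishes near $0$ and satisfies $k(t+1)=k(t)+1$. As $u-k(\sigma)$ vanishes near $0$ and $F$, it agrees near $K$ with a smooth function $u_1$ compactly supported in the strip. Then
\[
g=k(\sigma)-\sigma+\sum_{j\in\mathbb Z}u_1\circ\Gamma^j
\]
is $\Gamma$-invariant, is bounded together with each of its derivatives, and satisfies $\sigma+g=u$ near $K$. On $\mathcal M$ we have $|\nabla g|\ge|v-v'|-\sqrt2/\ell>1$. Summing the $\Gamma$-translates of a bump function gives a smooth $\Gamma$-invariant $\omega$, with bounded derivatives, equal to $1$ on $\mathcal M$ and supported in $\{|\nabla g|>1\}$.

\smallskip
\noindent\emph{Step 3: the potential.}
Let $\theta$ be smooth and convex with $\theta(t)=|t+3|$ for $|t+3|\ge1$. Let $\beta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $(x,y)\in\R^2\times\R$ set
\[
U(x,y)=C_0+\frac{\theta(x_1)+\theta(x_2)}\ell+C_1\theta(y)+g(x)\beta(y)-C_1\,\omega(x)\,y\,\beta(y/\varepsilon),
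\]
where $C_1=1+\|g\|_\infty\|\beta'\|_\infty$, $\varepsilon\in(0,1/2)$ is small, and $C_0$ makes $U\ge0$. This function grows linearly and has bounded gradient and Hessian.

On the support of the last term, $|\nabla_xU|\ge1-\sqrt2/\ell-O(\varepsilon)\ge1/2$. Elsewhere in $\{y\ge-2\}$ we have $\partial_yU\ge1$. In $\{y<-2\}$ the last two terms vanish, and $|\nabla U|\ge1/\ell$ outside $[-4,-2]^3$. Hence $a>0$.

\smallskip
\noindent\emph{Step 4: conclusion.}
In the plane $y=0$, near each $\Gamma^jK$ with $j\ge0$, $U$ equals $\sigma+g$ plus a fixed constant. Moreover $\partial_yU(x,0)=C_1(1-\omega(x))$ vanishes on each $\Gamma^j\mathcal M$. So along these paths the bounce rates and reflections are those of Step 1, transported by $\Gamma^j$. Since $(v_2',v_1')\in I$, the arrival velocity of one step is admissible for the next.

Start from $z=(0,(1,0,0))$ and let $\lambda\le10^{-6}$. By \eqref{eq:step}, each step is completed without refreshment with conditional probability at least $0.7\,\re^{-\lambda(\ell+4)}>0.63$. After $n$ steps, $U$ has increased by $n$. As $\nabla U$ is bounded, $V(Z_t)\ge c\,\re^{n/2}$ during the next unit of time, for a constant $c>0$. Therefore
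\[
\int_0^{n(\ell+4)+1}P^tV(z)\rd t\ge c\,(0.63\sqrt{\re})^n\ge c\,(1.03)^n .
\]
If \eqref{eq:erg} held for $V$, applying it at times $0$ and $t$ would give $P^tV(z)\le(1+2D)V(z)$ for all $t$. The left side would then be $O(n)$, a contradiction.\qed

\begin{thebibliography}{99}
\bibitem{ADNR} C.~Andrieu, A.~Durmus, N.~N\"usken and J.~Roussel, Hypocoercivity of piecewise deterministic Markov process-Monte Carlo, \emph{Ann. Appl. Probab.} 31 (2021), 2478--2517.
\bibitem{AL} C.~Andrieu and S.~Livingstone, Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario, \emph{Ann. Statist.} 49 (2021).
\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux and A.~Guillin, A simple proof of the Poincar\'e inequality for a large class of probability measures, \emph{Electron. Commun. Probab.} 13 (2008).
\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J.~Vollmer and A.~Doucet, The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method, \emph{J. Amer. Statist. Assoc.} 113 (2018).
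\bibitem{CGZ} P.~Cattiaux, A.~Guillin and P.-A.~Zitt, Poincar\'e inequalities and hitting times, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{DBD} G.~Deligiannidis, A.~Bouchard-C\^ot\'e and A.~Doucet, Exponential ergodicity of the bouncy particle sampler, \emph{Ann. Statist.} 47 (2019), 1268--1287. Statements and numbering refer to the 2017 preprint, arXiv:1705.04579.
\bibitem{DGM} A.~Durmus, A.~Guillin and P.~Monmarch\'e, Geometric ergodicity of the bouncy particle sampler, \emph{Ann. Appl. Probab.} 30 (2020). Numbering refers to arXiv:1807.05401.
\bibitem{EY} J.~Evans and H.~Yolda\c{s}, On the asymptotic behaviour of a run and tumble equation for bacterial chemotaxis, arXiv:2103.16524.
\bibitem{F} N.~F\'etique, Long-time behaviour of generalised Zig-Zag process, arXiv:1710.01087.
\bibitem{HM} M.~Hairer and J.~C.~Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011; arXiv:0810.2777.
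\bibitem{LL} J.~Lu and Y.~Luo, Entropy hypocoercivity and query complexity for the bouncy particle sampler, arXiv:2610.25354.
\bibitem{LW} J.~Lu and L.~Wang, On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms, \emph{Ann. Appl. Probab.} 32 (2022), 1333--1361.
\bibitem{M} P.~Monmarch\'e, Piecewise deterministic simulated annealing, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 13 (2016).
\bibitem{N} E.~Nummelin, \emph{General Irreducible Markov Chains and Non-negative Operators}, Cambridge University Press, 1984.
\bibitem{PW} E.~A.~J.~F.~Peters and G.~de~With, Rejection-free Monte Carlo sampling for general potentials, \emph{Phys. Rev. E} 85 (2012), 026703.
\bibitem{VBDD} P.~Vanetti, A.~Bouchard-C\^ot\'e, G.~Deligiannidis and A.~Doucet, Piecewise-deterministic Markov chain Monte Carlo, arXiv:1707.05296.
\end{thebibliography}

\end{document}
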